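\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\title{Controllability of NLS near the ground state:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\Re}{\mathrm{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Lange and Teismann: the focusing cubic NLS on an interval, with zero boundary conditions and a control acting on an arbitrary open subinterval, is exactly controllable in an $H^1$--neighbourhood of the ground state. The proof works for every control time $T>0$. Observability of the linearized equation follows from one virial identity, applied to the solution divided by a large power of $x$. No spectral analysis of the linearized operator, compactness argument or unique continuation theorem is needed.
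\end{abstract}

\section{Introduction}

A basic question in the control of dispersive equations is whether a force acting on a small region can steer the solution between any two states close to a given trajectory. We consider this question for the focusing cubic nonlinear Schr\"odinger equation (NLS) on $\Omega=(0,1)$:
\begin{subequations}
\begin{align}
 iy_t&=-y_{xx}-|y|^2y+\mathbf 1_{\Omega'}(x)\,u(t,x), \label{NLSa}\\
 y(t,0)&=y(t,1)=0, \label{NLSb}\\
 y(0,x)&=y_0(x), \label{NLSc}\\
 y(T,x)&=y_1(x). \label{NLSd}
\end{align}
\end{subequations}
Here $\Omega'\subset\Omega$ is the control region, $y_0$ and $y_1$ are given, and the complex-valued control $u$ is to be found. The reference trajectory is the solitary wave $\varphi(t,x)=e^{i\mu t}\phi_\mu(x)$, where the \textit{ground state} $\phi_\mu$ is the positive solution of
\begin{equation}
 -\phi''+\mu\phi-\phi^3=0,\qquad \phi(0)=\phi(1)=0. \label{ground}
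\end{equation}

\begin{thm}\label{T1}
Let $\Omega'\subset(0,1)$ be a nonempty open interval, and let $\mu>0$ and $T>0$. There is $\delta>0$ with the following property. Whenever $y_0,y_1\in H^1_0(0,1)$ satisfy
\[
 \|y_0-\phi_\mu\|_{H^1}<\delta,\qquad \|y_1-e^{i\mu T}\phi_\mu\|_{H^1}<\delta,
\]
there is a control $u\in C([0,T];H^1_0(0,1))$, vanishing for $x$ outside a compact subset of $\Omega'$, for which \eqref{NLSa}--\eqref{NLSc} has a unique solution $y\in C([0,T];H^1_0(0,1))$, and this solution satisfies \eqref{NLSd}.
\end{thm}

Lange and Teismann \cite{LT06} obtained this result for sufficiently large $T$. They apply the \textit{Hilbert Uniqueness Method} (HUM) of Lions \cite{Li88} to the linearized equation. Their observability estimate rests on a detailed study of the non-selfadjoint linearized operator (location of the spectrum, Jordan structure, basis property, asymptotics of the eigenfunctions) and on nonharmonic Fourier series.

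Much more has since been proved. Rosier and Zhang \cite{RZ09} treated small data on an interval at low regularity. Laurent \cite{La10a} proved global controllability on an interval in large time, which contains the result of \cite{LT06}. His proof uses Bourgain spaces, propagation of compactness and of regularity, and a unique continuation theorem. Control near nonzero trajectories in other geometries is obtained in \cite{La10b,CRZ26} by compactness--uniqueness arguments, under a unique continuation hypothesis; see \cite{La14} for an exposition of that method. Niu and Xiang \cite{NX26} recently proved global controllability on the circle in arbitrarily short time, with $L^2$ controls.

The contribution of the present paper is a proof of Theorem \ref{T1} whose only tools are sine series, integration by parts, Gronwall's inequality, the Lax--Milgram theorem and the contraction principle. It has two main points.
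\begin{enumerate}
\item Put the origin in $\Omega'$, cut off a solution $v$ of the adjoint linearized equation near the origin, and divide it by $x^p$. The virial identity for the resulting function has a positive term with a factor of order $p$. For large $p$ this term absorbs any bounded potential, as well as the error from a time weight decaying at the rate $p^{3/2}$. Observability in $H^1$ follows directly, with no lower-order remainder.
\item When the HUM operator is tested in the $H^1$ inner product, every error term contains the \textit{observed} $L^2$ norm of $v$ as a factor. Hence observability in $H^1$ alone makes this operator invertible. No observability estimate in $L^2$ or $H^{-1}$ is required.
\end{enumerate}

Both points build on known ideas. The virial (or Morawetz) multiplier was used for the control of the Schr\"odinger equation by Machtyngier \cite{Ma94}, and large singular powers as weights go back to Carleman \cite{Ca39}. Lemma \ref{L} below is an elementary estimate of Carleman type. Absorbing a potential by a large parameter is the usual purpose of such estimates \cite{BP02,LTZ04}, and a weight that makes the terms at $t=0$ and $t=T$ exponentially small is used in \cite{LTZ04}. Applying the Lax--Milgram theorem in $H^1$, with a large multiple of the $L^2$ inner product added, is taken from \cite{LT06}, whose set-up follows \cite{ILT03}. In \cite{LT06} that step relies on a separate $L^2$--observability estimate. The final fixed point argument is standard.

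In Section \ref{Lin} we state the linear controllability result (Theorem \ref{T2}) and deduce Theorem \ref{T1} from it. Theorem \ref{T2} is proved in Section \ref{HUM}. Section \ref{Con} extends the proof to other trajectories.

\section{Linearization and proof of Theorem \ref{T1}}\label{Lin}

Functions are complex-valued, but all spaces are regarded as real vector spaces, and ``linear'' means real-linear. We write
\[
 \ip vw=\Re\int_\Omega v\bar w\,dx,\qquad \|v\|^2=\ip vv .
\]
The space $H=H^1_0(\Omega)$ carries the inner product $\ip vw_H=\ip{v_x}{w_x}$, and $X=C([0,T];H)$ carries the supremum norm. Since $\Omega$ has length one,
\begin{equation}
 \|v\|\le\|v\|_\infty\le\|v\|_H,\qquad \|vw\|_H\le2\|v\|_H\|w\|_H\qquad(v,w\in H). \label{alg}
\end{equation}
Let $U(t)=e^{it\partial_x^2}$ be the free group with zero boundary conditions. It is diagonal in the sine basis and unitary on both $L^2$ and $H$. For $F\in X$, a solution of $w_t=iw_{xx}+F$ is, as usual, a function $w\in X$ with
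\begin{equation}
 w(t)=U(t-s)w(s)+\int_s^tU(t-\tau)F(\tau)\,d\tau\qquad(s,t\in[0,T]). \label{Duh}
\end{equation}

\subsection{The linear control problem}

For a control $u$ supported in $\Omega'$, set $y=\varphi+z$ and $u=ih$. Then \eqref{NLSa} becomes
\begin{equation}
 z_t=iz_{xx}+Bz+N(z)+h, \label{zeq}
\end{equation}
where
\[
 Bz=2i|\varphi|^2z+i\varphi^2\bar z,\qquad
 N(z)=i\big(\bar\varphi z^2+2\varphi|z|^2+|z|^2z\big).
\]
By \eqref{ground}, $\phi_\mu$ is smooth on $[0,1]$. So the following theorem applies to this $B$.

\begin{thm}\label{T2}
Let $T>0$, let $\Omega'\subset\Omega$ be a nonempty open interval, and let $Bz=az+b\bar z$ with $a,b\in C([0,T];C^2(\overline\Omega))$. There is a bounded linear map
\[
 H\times H\times X\to X\times X,\qquad (z_0,z_1,F)\mapsto(z,h),
\]
such that $h$ vanishes for $x$ outside a fixed compact subset of $\Omega'$ and
\begin{equation}
 z_t=iz_{xx}+Bz+F+h,\qquad z(0)=z_0,\qquad z(T)=z_1. \label{lin}
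\end{equation}
\end{thm}

\subsection{Proof of Theorem \ref{T1}}

Put $z_0=y_0-\varphi(0)$ and $z_1=y_1-\varphi(T)$. Theorem \ref{T2} provides $C_0>0$ with
\[
 \|z\|_X\le C_0\big(\|z_0\|_H+\|z_1\|_H+\|F\|_X\big).
\]
By \eqref{alg}, $N$ maps $X$ into $X$, and there is $C_1>0$ such that
\[
 \|N(w)-N(\tilde w)\|_X\le C_1r\,\|w-\tilde w\|_X
 \qquad\text{if }\|w\|_X,\|\tilde w\|_X\le r\le1 .
\]
Fix $r\in(0,1]$ with $C_0C_1r\le\frac12$, and let $\delta=r/(4C_0)$. For $\|w\|_X\le r$, let $\Gamma(w)$ be the state $z$ that Theorem \ref{T2} assigns to $(z_0,z_1,N(w))$. Since $N(0)=0$,
\[
 \|\Gamma(w)\|_X\le2C_0\delta+\tfrac r2=r,\qquad
 \|\Gamma(w)-\Gamma(\tilde w)\|_X\le\tfrac12\|w-\tilde w\|_X .
\]
Thus $\Gamma$ has a fixed point $z$. Together with its control $h$, it satisfies \eqref{zeq}, $z(0)=z_0$ and $z(T)=z_1$. Hence $y=\varphi+z$ and $u=ih$ solve \eqref{NLSa}--\eqref{NLSd}.

The map $y\mapsto|y|^2y$ is Lipschitz on bounded subsets of $H$. By \eqref{Duh} and Gronwall's inequality, $y$ is therefore the only solution of \eqref{NLSa}--\eqref{NLSc} in $X$ for this control. \hfill$\Box$

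\section{Exact controllability of the linearized equation}\label{HUM}

We now prove Theorem \ref{T2}. Translate the $x$-axis so that $0\in\Omega'$. Then
\[
 \Omega=(\alpha,\beta),\qquad \alpha<0<\beta,\qquad |x|\le1\ \text{ on }\Omega .
\]
Fix $\rho>0$ with $[-2\rho,2\rho]\subset\Omega'$, and $g\in C_c^\infty(\Omega')$ with $0\le g\le1$ and $g=1$ on $[-2\rho,2\rho]$.

The adjoint of $B$ with respect to $\ip\cdot\cdot$ is $B^*v=\bar av+b\bar v$. Given $\xi\in H$, we solve successively
\begin{subequations}
\begin{align}
 v_t&=iv_{xx}-B^*v, & v(T)&=\xi, \label{v}\\
 w_t&=iw_{xx}+Bw+g^2v, & w(0)&=0, \label{w}
\end{align}
\end{subequations}
and define the HUM operator by $S\xi=w(T)$. By Section \ref{AP} below, these problems are well posed and $S$ is bounded on $H$.

It suffices to show that $S$ has a bounded inverse. Indeed, let $\tilde z$ solve $\tilde z_t=i\tilde z_{xx}+B\tilde z+F$ with $\tilde z(0)=z_0$, and take
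\[
 \xi=S^{-1}\big(z_1-\tilde z(T)\big),\qquad z=\tilde z+w,\qquad h=g^2v .
\]
Then \eqref{lin} holds, and $(z,h)$ depends linearly and boundedly on $(z_0,z_1,F)$.

In Section \ref{Obs} we prove the observability estimate
\begin{equation}
 \int_0^T\big(\|gv\|^2+\|gv_x\|^2\big)\,dt\ \ge\ 2c\,\|\xi\|_H^2\qquad(\xi\in H) \label{obs}
\end{equation}
for some $c>0$. In Section \ref{Coe} we deduce that, for some $\kappa>0$,
\begin{equation}
 \ip{S\xi}\xi_H+\kappa\ip{S\xi}\xi\ \ge\ c\,\|\xi\|_H^2\qquad(\xi\in H). \label{coer}
\end{equation}
Since $\ip\cdot\cdot_H+\kappa\ip\cdot\cdot$ is an equivalent inner product on $H$, the Lax--Milgram theorem then shows that $S$ has a bounded inverse.

Below, $C$ denotes constants that depend only on $T$, $a$, $b$ and the cut-off functions. Constants that may also depend on the parameter $p$ of Section \ref{Obs} are written $C_p$.

\subsection{A priori estimates}\label{AP}

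Let $Y$ be $L^2$ or $H$, and let $D$ be $B$ or $-B^*$. The operators $D(t)$ are bounded on $Y$ and depend continuously on $t$. For $F\in X$ and data in $H$ at any time $s$, Picard iteration in \eqref{Duh} gives a unique solution $z\in X$ of $z_t=iz_{xx}+Dz+F$. Gronwall's inequality gives
\[
 \|z(t)\|_Y\le C\Big(\|z(s)\|_Y+\int_0^T\|F\|_Y\,d\tau\Big)\qquad(s,t\in[0,T]).
\]
In particular, the solutions of \eqref{v} and \eqref{w} satisfy, for all $t\in[0,T]$,
\begin{subequations}
\begin{gather}
 C^{-1}\|\xi\|_H\le\|v(t)\|_H\le C\|\xi\|_H,\qquad \|w(t)\|_H\le C\|\xi\|_H, \label{apH}\\
 \|w(t)\|^2\le C\int_0^T\|gv\|^2\,d\tau . \label{apL}
\end{gather}
\end{subequations}

\subsection{The $H^1$--observability estimate}\label{Obs}

\subsubsection{A weighted virial inequality}

Fix a smooth function $\zeta$ with $0\le\zeta\le1$, $\zeta=0$ for $|x|\le\rho$ and $\zeta=1$ for $|x|\ge2\rho$. For an integer $p\ge1$ let
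\[
 K=p^{3/2},\qquad \eta(t)=e^{-K|t-T/2|}.
\]

\begin{lem}\label{L}
Let $v,F\in X$ satisfy $iv_t+v_{xx}=F$. Define
\begin{align*}
 f&=x^{-p}\zeta v, & G&=x^{-p}\big(\zeta F+2\zeta'v_x+\zeta''v\big),\\
 E(t)&=\|f_x\|^2+p\,\|f/x\|^2, & m(t)&=\ip{if}{xf_x}.
\end{align*}
Then
\begin{equation}
 \frac p4\int_0^T\eta E\,dt\le\frac9p\int_0^T\eta\|G\|^2\,dt+e^{-KT/2}\big(|m(0)|+|m(T)|\big). \label{car}
\end{equation}
\end{lem}

\noindent\textit{Proof.} The partial sums of the sine series of $v$ and $F$ satisfy the same equation and converge to $v$ and $F$ in $X$. Both sides of \eqref{car} are continuous functions of $(v,F)\in X\times X$. So we may assume that $v$ is a finite sine sum with $C^1$ coefficients.

The function $f$ vanishes near $x=0$ and at $x=\alpha,\beta$. Applying $i\partial_t+\partial_x^2$ to $x^pf=\zeta v$ gives
\begin{equation}
 if_t+f_{xx}+\frac{2p}{x}f_x+\frac{p(p-1)}{x^2}f=G . \label{feq}
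\end{equation}
We pair this equation with $Af:=2xf_x+f$. The operator $A$ commutes with multiplication by $i$, and it is skew-symmetric for $\ip\cdot\cdot$ on functions vanishing at $\alpha$ and $\beta$. Since $m=\frac12\ip{if}{Af}$, it follows that
\[
 \ip{if_t}{Af}=m' .
\]
For the other three terms, integration by parts gives
\begin{align*}
 \ip{f_{xx}}{Af}&=\int_\Omega x\,(|f_x|^2)_x\,dx-\|f_x\|^2
   =\Big[x|f_x|^2\Big]_\alpha^\beta-2\|f_x\|^2,\\
 \ip{f_x/x}{Af}&=2\|f_x\|^2+\frac12\int_\Omega\frac{(|f|^2)_x}{x}\,dx
   =2\|f_x\|^2+\frac12\|f/x\|^2,\\
 \ip{f/x^2}{Af}&=\int_\Omega\frac{(|f|^2)_x}{x}\,dx+\|f/x\|^2=2\|f/x\|^2 .
\end{align*}
Adding these with the coefficients in \eqref{feq}, we obtain the virial identity
\begin{equation}
 m'+\Big[x|f_x|^2\Big]_\alpha^\beta+(2p-1)\big(2\|f_x\|^2+p\|f/x\|^2\big)=\ip G{Af}. \label{vir}
\end{equation}
The boundary term is nonnegative because $\alpha<0<\beta$, and the next term is at least $pE$. Since $|x|\le1$, we have $\|f\|\le\|f/x\|$, and so
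\[
 \|Af\|\le3\sqrt E,\qquad |m|\le\|f\|\,\|f_x\|\le\frac{E}{2\sqrt p}.
\]
The first bound gives $\ip G{Af}\le\frac p4E+\frac9p\|G\|^2$, so \eqref{vir} implies
\[
 m'+\frac{3p}4E\le\frac9p\|G\|^2 .
\]
Multiply by $\eta$, integrate over $(0,T)$, and integrate the term $\eta m'$ by parts. The second bound gives $|\eta'm|=K\eta|m|\le\frac p2\eta E$ almost everywhere. As $\eta(0)=\eta(T)=e^{-KT/2}$, this proves \eqref{car}. \hfill$\Box$

\subsubsection{Proof of (\ref{obs})}

Let $v$ solve \eqref{v}, and write
\[
 q(t)=\|gv\|^2+\|gv_x\|^2,\qquad M=\sup\,(|a|+|b|).
\]
We apply Lemma \ref{L} with $F=-iB^*v$. Since $|F|\le M|v|$ pointwise, and $g=1$ on the support of $\zeta'$,
\[
 \|G\|^2\le2M^2\|f\|^2+C_pq\le2M^2E+C_pq .
\]
In $m$, the term in which the derivative falls on the real factor $x^{-p}\zeta$ vanishes. Hence, by \eqref{alg} and \eqref{apH},
\[
 |m|=\big|\ip{iv}{x^{1-2p}\zeta^2v_x}\big|\le C\rho^{-2p}\|\xi\|_H^2 .
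\]
If $p\ge12M$, then $18M^2/p\le p/8$, and \eqref{car} yields
\begin{equation}
 \frac p8\int_0^T\eta E\,dt\le C_p\int_0^Tq\,dt+C\rho^{-2p}e^{-KT/2}\|\xi\|_H^2 . \label{abs}
\end{equation}

For $|x|\ge2\rho$ we have $v_x=x^p(f_x+pf/x)$, while for $|x|\le2\rho$ we have $g=1$. Together with \eqref{apH}, this gives
\[
 \|\xi\|_H^2\le C\|v_x(t)\|^2\le C\big(2pE(t)+q(t)\big).
\]
Multiply by $\eta$ and integrate. If $KT\ge2$, then $\int_0^T\eta\,dt=\frac2K(1-e^{-KT/2})\ge\frac1K$. Using \eqref{abs} and $K=p^{3/2}$, we find that for all large $p$
\[
 \|\xi\|_H^2\le C_p\int_0^Tq\,dt
 +C\,p^{3/2}\rho^{-2p}e^{-p^{3/2}T/2}\,\|\xi\|_H^2 .
\]
The constant $C$ does not depend on $p$, so the last coefficient tends to zero as $p\to\infty$. Fixing $p$ so large that it is at most $\frac12$ proves \eqref{obs}. \hfill$\Box$

\subsection{Coercivity of the HUM operator: proof of (\ref{coer})}\label{Coe}

Set
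\[
 I_0=\int_0^T\|gv\|^2\,dt,\qquad I_1=\int_0^T\|gv_x\|^2\,dt .
\]
By \eqref{Duh}, the functions $U(-t)w(t)$ and $U(-t)v(t)$ are $C^1$ with values in $H$. We differentiate their inner product in $Y=L^2$ or $Y=H$ and integrate over $(0,T)$. Since $U$ is unitary, the result is
\[
 \ip{S\xi}\xi_Y=\int_0^T\Big(\ip{Bw+g^2v}v_Y-\ip w{B^*v}_Y\Big)\,dt .
\]
For $Y=L^2$ the terms containing $B$ and $B^*$ cancel. For $Y=H$ they cancel except where the derivative falls on $a$ or $b$. Thus
\begin{equation}
 \ip{S\xi}\xi=I_0,\qquad \ip{S\xi}\xi_H=I_1+\int_0^TR\,dt, \label{ids}
\end{equation}
where
\begin{equation}
 R=2\ip{gv}{g'v_x}+\ip{a_xw+b_x\bar w}{v_x}-\ip{w_x}{\bar a_xv+b_x\bar v}. \label{R}
\end{equation}
In the last term we integrate by parts to move the derivative off $w$. This gives
\[
 |R|\le C\big(\|gv\|+\|w\|\big)\|v\|_H .
\]
By \eqref{apL}, $\|w\|\le C\sqrt{I_0}$. So \eqref{apH} and Young's inequality give
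\begin{equation}
 \int_0^T|R|\,dt\le C\sqrt{I_0}\,\|\xi\|_H\le c\,\|\xi\|_H^2+C_2I_0, \label{Rest}
\end{equation}
with $c$ from \eqref{obs} and some $C_2>0$. Take $\kappa=C_2+1$. Then \eqref{ids}, \eqref{Rest} and \eqref{obs} imply
\[
 \ip{S\xi}\xi_H+\kappa\ip{S\xi}\xi\ \ge\ I_1+I_0-c\,\|\xi\|_H^2\ \ge\ c\,\|\xi\|_H^2 .
\]
This is \eqref{coer}. Theorems \ref{T2} and \ref{T1} are proved. \hfill$\Box$

\section{Concluding remarks}\label{Con}

\begin{itemize}
\item We used neither the positivity nor the stability of $\phi_\mu$, nor the sign of the nonlinearity. The proof applies unchanged to excited states, a case raised in \cite[Section 4]{LT06}, and to standing waves of the defocusing cubic equation.

\item More generally, $\varphi$ may be any solution in $C([0,T];H^1_0(0,1))$ of the uncontrolled equation, with $y_0$ near $\varphi(0)$ and $y_1$ near $\varphi(T)$. In that case $a,b\in X$, and the only step that used more regularity was \eqref{Rest}. In \eqref{R}, split $a$ and $b$ into partial sums of their sine series and remainders of norm at most $\varepsilon$ in $X$. The partial sums are treated as before. By \eqref{alg}, the remainders contribute at most $C\varepsilon\|w\|_H\|v\|_H$ to $|R|$. Hence, by \eqref{apH},
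\[
 \int_0^T|R|\,dt\le C_\varepsilon\sqrt{I_0}\,\|\xi\|_H+C\varepsilon\|\xi\|_H^2 .
\]
For small $\varepsilon$ this is again at most $c\|\xi\|_H^2+C_2I_0$, with a larger $C_2$.

\item The argument is local, in that $\delta$ depends on $T$, $\Omega'$ and the reference trajectory. It uses the dimension one in \eqref{alg} and the zero boundary conditions in \eqref{vir}. Other dimensions and boundary conditions are not treated here.
\end{itemize}

\end{document}
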